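# Conditions for Exact Instability Radius of Discrete-Time LTI Systems under Structured Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable block-diagonal perturbations of norm below $1/\mu_*$, where $\mu_*$ is the peak structured singular value, cannot stabilize an unstable system. This paper characterizes the discrete-time systems whose robust instability radius (RIR) equals this bound. We assume that the structured singular value is not constant in frequency and, if repeated scalar blocks are present, that any peak at frequency $0$ or $\pi$ satisfies a simple-eigenvalue condition. Neither assumption can be dropped. For a plant with $n$ unstable poles and none on the unit circle, the bound is exact if and only if an all-pass perturbation of gain $1/\mu_*$, of order at most $n-1$ in each block, moves all poles into the closed unit disk. The order $n-1$ is sharp, and the numbers of blocks and peak frequencies are arbitrary. When the peaks are quadratic and the critical eigenvalues are simple, the condition reduces to linear matrix inequalities in phase change rates. In one of two applications, we obtain the exact RIR of a network for which every diagonally scaled small-gain bound is conservative.

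## 1 Introduction

The structured singular value $\mu$ measures how much block-diagonal dynamic uncertainty a stable feedback system can tolerate. The stability radius is always $1/\mu_*$, where $\mu_*$ is the peak of $\mu$ over frequency [6, 7].

The corresponding quantity for an unstable system is the robust instability radius (RIR), the infimal norm of a stable perturbation that stabilizes it. It arises in robust bifurcation analysis and in the study of biological oscillators [3, 8]. The homotopy argument of $\mu$-analysis still gives $1/\mu_*$ as a lower bound. Equality can fail, since a perturbation that brings one pole to the stability boundary may leave others unstable. Deciding whether it holds is a strong stabilization problem [9] with constraints on norm and structure, and with no given bound on the order of the perturbation.

Hara et al. [2] found that, for scalar continuous-time plants, exactness is governed by the phase change rate (PCR) at the peak frequency. Kao, Khong, Hara and Lin [1] developed the discrete-time theory. Their main theorem concerns a scalar rational plant $g$ with phase $\theta_g$ and a unique peak frequency $\omega_p$. For two unstable poles and $\omega_p\in(0,\pi)$, it states that the RIR $\rho_*(g)$ satisfies

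$$\theta_g'(\omega_p)>\frac{|\sin\theta_g(\omega_p)|}{\sin\omega_p}\ \Rightarrow\ \rho_*(g)=\frac1{\|g\|_\infty}\ \Rightarrow\ \theta_g'(\omega_p)\ge\frac{|\sin\theta_g(\omega_p)|}{\sin\omega_p}.$$

For one unstable pole, the same holds with threshold zero if $\omega_p\in\{0,\pi\}$, and the bound is not exact otherwise. More recently, Hara et al. [4, 5] studied diagonal perturbations of continuous-time networks of identical agents. They obtained sufficient conditions for cyclic and certain rank-deficient networks by reduction to one scalar loop. Their cyclic result concerns a different lower bound and is complementary to ours.

This paper gives a necessary and sufficient condition for general complex uncertainty structures.

- Theorem 1 reduces exactness to the existence of an all-pass perturbation of order at most $n-1$ in each block, where $n$ is the number of unstable poles. It assumes that $\mu$ is not constant and, only when there are repeated blocks, a regularity condition at $z=\pm1$. The stable part of the plant need not be rational.
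- Theorem 2 turns this into a PCR test for any number of unstable poles and peaks, provided the peaks are regular and quadratic.
- Theorem 3 treats a single regular peak. It contains the main theorem of [1] as the $1\times1$ case and settles the case of equality left open there.

No equality between $\mu$ and a scaled norm is assumed. The key step is that, below the level $1/\mu_*$, any perturbation can be replaced by one of low order without moving the unstable poles.

Section 2 fixes notation, and Section 3 studies perturbations that leave no pole outside the closed unit disk. The main results are in Section 4, and the PCR maximization they use is solved in Section 5. Section 6 gives applications and Section 7 concludes.

## 2 Notation and Terminology

Let $\mathbb T$ be the unit circle, $\mathbb D$ the open unit disk, $\mathbb E:=\{|z|>1\}\cup\{\infty\}$ and $\overline{\mathbb E}:=\mathbb E\cup\mathbb T$. We write $\mathcal A$ for the functions that are analytic near $\overline{\mathbb E}$ and real, meaning $f(\bar z)=\overline{f(z)}$. Its rational elements form $\mathcal{RH}_\infty$. Vectors carry the Euclidean norm $|\cdot|$, matrices the spectral norm $\|\cdot\|$, and functions the supremum norm $\|\cdot\|_\infty$ on $\mathbb T$.

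The plant is a $p\times p$ transfer matrix

$$G(z)=G_s(z)+C(zI-A)^{-1}B,$$

where $G_s$ has entries in $\mathcal A$, the triple $(A,B,C)$ is real and minimal, and $A$ is $n\times n$ with $n\ge1$ and all eigenvalues in $\mathbb E$.

The uncertainty structure $\mathbf\Delta$ consists of the complex matrices $\operatorname{diag}(Q_1,\dots,Q_m)$. Each block is prescribed to be either *full* (an arbitrary square matrix) or *repeated* (of the form $q_kI$). Blocks of size one count as full. Rectangular full blocks are covered by padding $G$ with zeros. A *perturbation* is a $\mathbf\Delta$-valued function with entries in $\mathcal A$. Define

$$M(z,Q):=\begin{bmatrix}I-A/z&-BQ/z\\-C&I-G_s(z)Q\end{bmatrix},$$

$$\chi(z,Q):=\det M(z,Q)=\det(I-A/z)\det(I-G(z)Q),$$

and put $M_\Delta(z):=M(z,\Delta(z))$ and $\chi_\Delta:=\det M_\Delta$. The zeros of $\chi_\Delta$ in $\overline{\mathbb E}$ are the poles there of the positive feedback loop of $G$ and $\Delta$, a zero at $\infty$ meaning ill-posedness. We call $\Delta$ *stabilizing* if $\chi_\Delta$ has no zero in $\overline{\mathbb E}$. We call any analytic $\Delta:\mathbb E\to\mathbf\Delta$ *weakly stabilizing* if $\chi_\Delta$ has no zero in $\mathbb E$. Unlike marginal stabilization in [1], this allows multiple poles on $\mathbb T$. The RIR is

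$$\rho_*(G):=\inf\{\|\Delta\|_\infty:\Delta\text{ is a stabilizing perturbation}\}.$$

Stabilization is an open condition and polynomials in $1/z$ are dense in $\mathcal A$. Restricting to $\mathcal{RH}_\infty$ therefore gives the same value.

With $\operatorname{spr}$ denoting spectral radius, the structured singular value is the continuous function

$$\mu(X):=\max\{\operatorname{spr}(XQ):Q\in\mathbf\Delta,\ \|Q\|\le1\}.$$

Set $\mu_G(\omega):=\mu(G(e^{j\omega}))$ and $\mu_*:=\max_\omega\mu_G(\omega)$. If $\mu_G(\omega_p)=\mu_*$, then $\zeta=e^{j\omega_p}$ is a *peak point*. A peak point is

- *regular* if $\mu_*$ is not an algebraically multiple eigenvalue of $G(\zeta)Q$ for any $Q\in\mathbf\Delta$ with $\|Q\|\le1$;
- *quadratic* if $\mu_G(\omega)\le\mu_*-c(\omega-\omega_p)^2$ near $\omega_p$, for some $c>0$.

We use two assumptions.

**(A1)** The function $\mu_G$ is not constant.

**(A2)** Either $\mathbf\Delta$ has no repeated block, or every peak point in $\{1,-1\}$ is regular.

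Under (A1) we have $\mu_*>0$, and a peak point is regular whenever $G(\zeta)$ has rank one, in particular for scalar plants. We say that $G$ has *exact RIR* if $\rho_*(G)=1/\mu_*$. This property is invariant under positive scaling of $G$. **In Sections 3–5 and the Appendix we normalize $\mu_*=1$.**

An *all-pass function* is a square matrix over $\mathcal{RH}_\infty$ that is unitary on $\mathbb T$. We use the following standard realization facts [10, 13]. The all-pass functions of McMillan degree at most $\nu$ are exactly the functions

$$f(z)=D_f+C_f(zI-A_f)^{-1}B_f,\qquad O_f:=\begin{bmatrix}A_f&B_f\\C_f&D_f\end{bmatrix}\text{ real orthogonal},\tag{1}$$

with $A_f$ of size $\nu$. The eigenvectors of $A_f$ with eigenvalues on $\mathbb T$ span a subspace that reduces $A_f$ and is annihilated by $C_f$ and $B_f^\top$. Deleting it leaves an orthogonal realization with $\operatorname{spr}(A_f)<1$.

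For an all-pass perturbation $F=\operatorname{diag}(F_1,\dots,F_m)$, write $F_k=f_k$ for a full block and $F_k=f_kI$ for a repeated one. The *block order* of $F$ is the largest McMillan degree of the $f_k$.

## 3 Weak Stabilization by Structured Perturbations

Assumption (A1) is in force throughout this section.

### 3.1 Criterion for weak stabilization

**Lemma 1.** *Let $\Delta:\mathbb E\to\mathbf\Delta$ be analytic, not necessarily real, and bounded in norm by $1$.*

*(i) If $\Delta$ is analytic near $\overline{\mathbb E}$ and $\|\Delta\|_\infty<1$, then $\chi_\Delta$ has exactly $n$ zeros in $\mathbb E$ and none on $\mathbb T$. In particular, $\rho_*(G)\ge1$.*

*(ii) Suppose analytic functions $\Delta_i$ converge to $\Delta$ locally uniformly in $\mathbb E$. Then $\Delta$ is weakly stabilizing if and only if each compact subset of $\mathbb E$ is free of zeros of $\chi_{\Delta_i}$ for all large $i$.*

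*Proof.* (i) For $0\le r\le1$, the function $\chi_{r\Delta}$ has no zero on $\mathbb T$, by the definition of $\mu$. Since $\chi_0$ has $n$ zeros in $\mathbb E$, the argument principle gives the claim.

(ii) By (A1) and continuity, $\mu(G(z))<1$ at some $z\in\mathbb E$ that is not a pole of $G$. Hence $\chi_\Delta\not\equiv0$, and Hurwitz's theorem applies. ∎

Let $\Delta$ be a perturbation with $\|\Delta\|_\infty\le1$. The zeros of $\chi_\Delta$ on $\mathbb T$ are finitely many peak points. For such a zero $\zeta$, let $\kappa(\zeta)$ be the number of zeros of $\chi_{r\Delta}$ in $\mathbb E$ that tend to $\zeta$ as $r\uparrow1$. This is well defined because no zero crosses $\mathbb T$ while $r<1$. We have $\kappa(\bar\zeta)=\kappa(\zeta)$, and Lemma 1 gives

$$\sum_\zeta\kappa(\zeta)\le n,\quad\text{with equality if and only if $\Delta$ is weakly stabilizing.}\tag{2}$$

If $\zeta$ is regular, then $G\Delta$ has a simple analytic eigenvalue $\ell(z)$ with $\ell(\zeta)=1$. Its modulus along $\mathbb T$ is maximal at $\zeta$. Hence $\theta'_\ell:=\zeta\ell'(\zeta)$ is real, and it equals the derivative of the phase of $\ell(e^{j\omega})$ there. The next lemma takes the place of the Nyquist-type criteria of [1, 2].

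**Lemma 2.** *At a regular zero $\zeta\in\mathbb T$ of $\chi_\Delta$, we have $\kappa(\zeta)\ge1$ if and only if $\theta'_\ell\ge0$. If $\zeta$ is also quadratic, then $\kappa(\zeta)\le1$.*

*Proof.* Since $\chi_\Delta\not\equiv0$, we can write $\phi(s):=\log\ell(\zeta e^s)=cs^k+O(s^{k+1})$ with $c\ne0$ and $k\ge1$. The number $\kappa(\zeta)$ counts the small solutions of $\phi(s)=\varepsilon$ with $\operatorname{Re}s>0$, where $\varepsilon=-\log r\downarrow0$. The small solutions are asymptotic to the $k$ values of $(\varepsilon/c)^{1/k}$.

If $k=1$, then $c=\theta'_\ell$, so $\kappa=1$ for $c>0$ and $\kappa=0$ for $c<0$. If $k\ge2$, then $\theta_\ell'=0$. For $k=2$, the inequality $\operatorname{Re}\phi(jt)\le0$ for real $t$ gives $\operatorname{Re}c\ge0$. The two square roots are then off the imaginary axis, and $\kappa=1$. For $k\ge3$, at least one of the $k$ equally spaced directions lies in the open right half-plane, so $\kappa\ge1$.

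Finally, $|\ell(e^{j\omega})|\le\mu_G(\omega)$, which excludes $k\ge3$ at a quadratic peak. ∎

### 3.2 Reduction to all-pass perturbations

The next result is the central step. Its proof uses the classical degree bound for optimal Nevanlinna–Pick interpolants [11], which we rederive by the "lurking isometry" method [12].

**Proposition 1.** *Let $\Delta$ be a perturbation with $\|\Delta\|_\infty<1$. There are an all-pass perturbation $F$ of block order at most $n-1$ and numbers $c_k\in[0,\|\Delta\|_\infty]$ such that, for $\hat\Delta:=\operatorname{diag}(c_kF_k)$, the functions $\chi_{\hat\Delta}$ and $\chi_\Delta$ have the same zeros in $\mathbb E$.*

*Proof.* We work in the variable $\lambda=1/z\in\mathbb D$. Fix a block $k$. If it is full, let $\phi:=\Delta_k$ and let $H$ be the $k$th block row of $[0\ \ I]M_\Delta^{-1}$. If it is repeated, write $\Delta_k=\phi I$ and let $H:=1/\chi_\Delta$.

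By Lemma 1 and the local Smith form, the principal parts of $M_\Delta^{-1}$ in $\mathbb D$ have total McMillan degree $n$. In both cases, therefore, $H-Y(\lambda I-T)^{-1}Z$ is analytic in $\mathbb D$ for some real matrices $Y,T,Z$, where $T$ is $n\times n$ and $\operatorname{spr}(T)<1$. Expand $\phi=\sum_{i\ge0}\phi_i\lambda^i$ and put

$$U:=\sum_{i\ge0}\phi_iYT^i.\tag{3}$$

Then $\phi H-U(\lambda I-T)^{-1}Z$ is analytic in $\mathbb D$. Thus the principal parts of $\phi H$ depend on $\phi$ only through $U$.

Let $W_Y:=\sum_{i\ge0}(YT^i)^\top YT^i$, and define $W_U$ likewise. For each vector $v$, the sequence $(UT^iv)_{i\ge0}$ is the image of $(YT^iv)_{i\ge0}$ under a block Toeplitz operator of norm $\|\phi\|_\infty$. Hence $W_U\preceq\|\phi\|_\infty^2W_Y$. Let $c_k$ be the least nonnegative number for which

$$P:=c_k^2W_Y-W_U\succeq0.$$

Then $c_k\le\|\phi\|_\infty$. Moreover $P$ is singular, by minimality if $c_k>0$ and because $P=0$ if $c_k=0$. So $P=R^\top R$ for a real matrix $R$ with $n-1$ rows. The identity $P-T^\top PT=c_k^2Y^\top Y-U^\top U$ yields a real orthogonal matrix with

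$$\begin{bmatrix}A_f&B_f\\C_f&D_f\end{bmatrix}\begin{bmatrix}RT\\c_kY\end{bmatrix}=\begin{bmatrix}R\\U\end{bmatrix}.$$

Iterating the first row and substituting into the second gives

$$U=c_k\Big(D_fY+\sum_{i\ge0}C_fA_f^iB_fYT^{i+1}\Big).$$

Let $f_k$ be the all-pass function (1) with this realization. Then $c_kf_k$ and $\phi$ give the same matrix in (3), so $(c_kf_k-\phi)H$ is analytic in $\mathbb D$.

Doing this for every block makes $(\hat\Delta-\Delta)[0\ \ I]M_\Delta^{-1}$ analytic in $\mathbb E$. For repeated blocks we use here that $\chi_\Delta M_\Delta^{-1}$ is analytic. Now

$$M_{\hat\Delta}M_\Delta^{-1}=I-\begin{bmatrix}B/z\\G_s\end{bmatrix}(\hat\Delta-\Delta)[0\ \ I]M_\Delta^{-1},$$

so $\chi_{\hat\Delta}/\chi_\Delta$ is analytic in $\mathbb E$. By Lemma 1, both functions have exactly $n$ zeros there. The zeros therefore coincide. ∎

**Lemma 3.** *Let $F$ be an all-pass perturbation and $c_k\in[0,1]$. If $\operatorname{diag}(c_kF_k)$ is weakly stabilizing, then so is $F$.*

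*Proof.* It suffices to raise the gains to $1$ one at a time. Suppose $c_k<1$, and let $\Delta_c$ be obtained by replacing $c_k$ with $c\in\mathbb D$. For $0<r<1$, let $\pi_r(c)$ be the product of the reciprocals of the $n$ zeros of $\chi_{r\Delta_c}$ in $\mathbb E$. The power sums of these reciprocals are contour integrals over $\mathbb T$ that depend analytically on $c$. Thus $\pi_r$ is an analytic self-map of $\mathbb D$.

By Lemma 1(ii), $\Delta_c$ is weakly stabilizing if and only if $|\pi_r(c)|\to1$ as $r\uparrow1$. This holds at $c=c_k$. By the Schwarz–Pick lemma, the hyperbolic distance between $\pi_r(c)$ and $\pi_r(c_k)$ is bounded independently of $r$, so it holds at every $c\in\mathbb D$. Now let $c\uparrow1$ and apply Lemma 1(ii) again. ∎

The last ingredient moves poles off the unit circle. For scalar loops with a single marginal mode, this step is due to [2, 3]. Here the poles may be multiple and the structure must be preserved. The proof is in Appendix A.

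**Proposition 2.** *Under (A2), every weakly stabilizing perturbation with $\|\Delta\|_\infty\le1$ is a uniform limit of stabilizing perturbations.*

## 4 Main Results

### 4.1 All-pass condition for exact RIR

**Theorem 1.** *Let $G$ have $n$ unstable poles, and assume (A1) and (A2). The following are equivalent.*

*(I) $\rho_*(G)=1/\mu_*$.*

*(II) For every $\varepsilon>0$, some perturbation of norm less than $1/\mu_*$ places all closed-loop poles in $|z|<1+\varepsilon$.*

*(III) There is an all-pass perturbation $F$ of block order at most $n-1$ such that $F/\mu_*$ is weakly stabilizing.*

*Proof.* Recall that $\mu_*=1$.

(I)⇒(II). Take stabilizing perturbations whose norms tend to $1$. By Montel's theorem, a subsequence converges locally uniformly in $\mathbb E$ to a real $\mathbf\Delta$-valued function $\Delta$ bounded by $1$. It is weakly stabilizing by Lemma 1(ii). For $r<1$, the function $r\Delta(z/r)$ is a perturbation of norm at most $r$, and it tends to $\Delta$ as $r\uparrow1$. Lemma 1(ii) gives (II).

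(II)⇒(III). Apply Proposition 1 to the perturbations in (II) along a sequence $\varepsilon\to0$. The gains $c_k$ and the orthogonal realizations (1) with $n-1$ states range over compact sets. A subsequence of the reduced perturbations therefore converges locally uniformly in $\mathbb E$ to $\operatorname{diag}(c_kF_k)$, where $c_k\in[0,1]$ and $F$ is all-pass of block order at most $n-1$. The limit is weakly stabilizing by Lemma 1(ii). By Lemma 3, so is $F$.

(III)⇒(I). Proposition 2 gives $\rho_*(G)\le1$, and Lemma 1(i) gives the reverse inequality. ∎

**Remark 1.** The order $n-1$ does not depend on the stable part of $G$ or on the structure, and it cannot be lowered. The scalar plant $g(z)=z^{n-1}/(2-z^n)$ has quadratic peaks of height $1$ at the $n$th roots of unity. It is weakly stabilized by $z^{1-n}$, so it has exact RIR. By (2) and Lemma 2, every weakly stabilizing $f\in\mathcal{RH}_\infty$ with $\|f\|_\infty\le1$ satisfies $f(\zeta)=1/g(\zeta)=\zeta$ at all $n$ peak points. The nonzero rational function $f(z)/z-1$ then has at least $n$ zeros, so $f$ has degree at least $n-1$.

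**Remark 2.** Assumption (A1) cannot be dropped. Take one full block and $G=\operatorname{diag}(1,\,1/(3-z))$, so that $\mu_G\equiv1$. The perturbation

$$\Delta=\begin{bmatrix}1-\varepsilon^2&\varepsilon\\3\varepsilon&0\end{bmatrix}$$

gives $\chi_\Delta=\varepsilon^2$. Since Lemma 1(i) does not use (A1), we get $\rho_*(G)=1$. However, $\|G(z)\|=1$ on the circle $|z-3|=1$, so every perturbation of norm less than $1$ leaves a pole inside that circle. Thus (II) fails, and by passing to the limit so does (III).

**Remark 3.** Assumption (A2) cannot be dropped either. Take $\Delta=\delta I$ and $G=\operatorname{diag}(1/(2-z),\,1/(2z-1))$. Then (A1) holds, $\mu_*=1$, and

$$\chi_\Delta=\Big(1+\frac{\delta-2}{z}\Big)\Big(1-\frac{\delta}{2z-1}\Big).$$

The choice $\delta=1$ verifies (III). For any $\delta$, both factors equal $1$ at $\infty$ and their values at $z=1$ sum to zero. One of them therefore vanishes on $[1,\infty)$, and $\rho_*(G)=\infty$.

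### 4.2 Phase change rate conditions for exact RIR

At regular peaks, statement (III) can be expressed through $G$ and its first derivative. Recall that $G$ is normalized so that $\mu_*=1$.

A *critical pair* at a regular peak point $\zeta$ consists of a unitary $Q\in\mathbf\Delta$ and a vector $y\ne0$ with $G(\zeta)Qy=y$. Let $w$ be the left eigenvector determined by $w^*G(\zeta)Q=w^*$ and $w^*y=1$. Partition $y$ and $w$ according to the blocks, and define

$$\tau:=\zeta\,w^*G'(\zeta)Qy,\qquad\sigma_k:=w_k^*y_k.$$

Section 5 shows that $\tau$ is real and that the $\sigma_k$ are nonnegative with sum $1$. The number $\tau$ is the PCR of the critical eigenvalue of $G(z)Q$, and $\sigma_k$ is the weight of block $k$. We also attach directions to the blocks:

$$(a_k,b_k):=\begin{cases}(y_k,\,Q_ky_k)/|y_k|&\text{for a full block with }y_k\ne0,\\(0,0)&\text{for a full block with }y_k=0,\\(1,q_k)&\text{for a repeated block }Q_k=q_kI.\end{cases}$$

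A *critical family* consists of $n$ distinct peak points $\zeta_1,\dots,\zeta_n$ with critical pairs $(Q^i,y^i)$, such that the complex conjugate of each triple $(\zeta_i,Q^i,y^i)$ also belongs to the family. The index of the conjugate triple is written $\bar\imath$. Given real numbers $d_k^i$, define Hermitian $n\times n$ matrices $P_1,\dots,P_m$ by

$$(P_k)_{ii}:=d_k^i,\qquad(P_k)_{il}:=\frac{(a_k^i)^*a_k^l-(b_k^i)^*b_k^l}{\bar\zeta_i\zeta_l-1}\quad(i\ne l).\tag{4}$$

**Theorem 2.** *Assume (A1), and suppose every peak point is regular. Then $G$ has exact RIR if there are a critical family and numbers $d_k^i=d_k^{\bar\imath}$ such that*

$$P_k\succeq0\quad(k=1,\dots,m),\qquad\sum_{k=1}^m\sigma_k^id_k^i\le\tau^i\quad(i=1,\dots,n).\tag{5}$$

*This condition is also necessary in each of the following cases: (a) every peak point is quadratic; (b) $n=1$; (c) $n=2$ and neither $1$ nor $-1$ is a peak point.*

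*Proof.* Regularity implies (A2), so Theorem 1 applies. We also use Propositions 3 and 4 of Section 5.

Suppose (5) holds. Proposition 4 provides all-pass functions $f_k$ with $f_k(\zeta_i)a_k^i=b_k^i$ and with group delays at most $d_k^i$. Let $F$ be the resulting perturbation. By Proposition 3, at each $\zeta_i$ the loop $GF$ has the eigenvalue $1$, with

$$\theta'_\ell\ge\tau^i-\sum_k\sigma_k^id_k^i\ge0.$$

Lemma 2 gives $\kappa(\zeta_i)\ge1$ for all $i$. By (2), $F$ is weakly stabilizing, and Proposition 2 shows that the RIR is exact.

Conversely, suppose the RIR is exact and take $F$ from Theorem 1. Then $\sum\kappa(\zeta)=n$. Also $\kappa\le1$ everywhere: by Lemma 2 in case (a), trivially in case (b), and by conjugate symmetry in case (c). Hence $\kappa=1$ at exactly $n$ points $\zeta_i$, and this set is closed under conjugation. Put $Q^i:=F(\zeta_i)$, and choose eigenvectors $y^i$ that are conjugate at conjugate points and real at real points. Let $d_k^i$ be the group delays of $f_k$. Proposition 4 gives $P_k\succeq0$. Lemma 2 and Proposition 3 give the remaining inequalities. ∎

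For a fixed critical family, (5) is a system of linear matrix inequalities. For a single peak frequency it can be solved in closed form.

**Theorem 3.** *Suppose $\mu_G$ has a unique peak frequency $\omega_p$ in $[0,\pi]$, and $e^{j\omega_p}$ is regular.*

*(I) Let $n=1$ and $\omega_p\in\{0,\pi\}$. Then $G$ has exact RIR if and only if some real critical pair has $\tau\ge0$.*

*(II) Let $n=2$ and $\omega_p\in(0,\pi)$. Then $G$ has exact RIR if and only if some critical pair at $e^{j\omega_p}$ satisfies*

$$\tau\ \ge\ \sum_{k=1}^m\sigma_k\,\frac{|a_k^\top a_k-b_k^\top b_k|}{2\sin\omega_p}.\tag{6}$$

*(III) We have $\rho_*(G)>1/\mu_*$ if $\omega_p\in(0,\pi)$ and $n$ is odd. The same holds if the peak is quadratic and $n$ exceeds the number of peak points.*

*Proof.* The hypotheses imply (A1) and (A2). In (I), a critical family is one real critical pair, and the best choice in (5) is $d_k=0$. In (II), a critical family is a critical pair together with its conjugate. Since $|e^{2j\omega_p}-1|=2\sin\omega_p$, the condition $P_k\succeq0$ reads $d_k\ge|a_k^\top a_k-b_k^\top b_k|/(2\sin\omega_p)$. Both statements now follow from Theorem 2.

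For (III), exactness gives $\sum\kappa(\zeta)=n$ by Theorem 1. This sum is even when $\omega_p\in(0,\pi)$. At a quadratic peak, it is at most the number of peak points by Lemma 2. ∎

**Remark 4.** For a scalar plant $g$ we have $Q=e^{-j\theta_g(\omega_p)}$, $\sigma_1=1$ and $\tau=\theta_g'(\omega_p)$. The conditions in (I) and (II) become $\theta_g'(\omega_p)\ge0$ and $\theta_g'(\omega_p)\ge|\sin\theta_g(\omega_p)|/\sin\omega_p$. Theorem 3 therefore implies all three parts of the theorem in [1, Section 4.2], and shows that the necessary conditions found there are also sufficient.

## 5 Phase Change Rate Maximization

### 5.1 Problem reformulation and results

By Lemma 2, we seek an all-pass perturbation that makes the PCR of the critical eigenvalue as large as possible at several peak points at once. We say that $F$ *matches* a critical pair at $\zeta$ if $f_k(\zeta)a_k=b_k$ for all $k$. In that case $F(\zeta)y=Qy$, so $G(\zeta)F(\zeta)$ has the eigenvalue $1$. If $f$ is all-pass and $f(\zeta)a=b$, its *group delay* at $\zeta$ in the direction $a$ is $-\zeta b^*f'(\zeta)a$.

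The first result separates the contributions of the blocks.

**Proposition 3.** *For a critical pair at a regular peak point, $\tau$ is real, $\sigma_k\ge0$ and $\sum_k\sigma_k=1$. If an all-pass perturbation $F$ matches the pair and $d_k$ is the group delay of $f_k$ in the direction $a_k$, then the critical eigenvalue $\ell$ of $GF$ satisfies*

$$\theta'_\ell=\tau-\sum_k\sigma_kd_k.$$

The second describes the attainable delays. It is a real version of the classical boundary Nevanlinna–Pick theorem [13], and we include a proof.

**Proposition 4.** *Let $\zeta_1,\dots,\zeta_n\in\mathbb T$ be distinct, let $a^i,b^i$ be vectors of a common dimension with $|a^i|=|b^i|$, and let $d^i\in\mathbb R$. Suppose the set of quadruples $(\zeta_i,a^i,b^i,d^i)$ is closed under conjugation. There is an all-pass $f$ with $f(\zeta_i)a^i=b^i$ and group delays at most $d^i$ if and only if the matrix $P$ formed as in (4) is positive semidefinite.*

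For a single critical pair at $\omega_p\in(0,\pi)$, these propositions show that the maximal PCR over matching all-pass perturbations is the left side of (6) minus the right side. This extends the all-pass PCR maximization of [1, Section 5] to structured loops.

### 5.2 Proof of Proposition 3

We use the first-order variation of a simple eigenvalue, as in the optimality conditions for $\mu$ in [7]. Clearly $\sum_k\sigma_k=w^*y=1$. Multiplying $Q_k$ by $e^{-s}$ moves the eigenvalue $1$ to $1-s\sigma_k+O(s^2)$. This must have modulus at most $1$ whenever $\operatorname{Re}s\ge0$, so $\sigma_k\ge0$. The critical eigenvalue of $G(z)Q$ has maximal modulus along $\mathbb T$ at $\zeta$, so $\tau$ is real. Both arguments use only $\|Q\|\le1$.

Put $v:=G(\zeta)^*w$, so that $w=Q^*v$. Consider a full block with $y_k\ne0$, and replace $Q_k$ by $Q_k+s(X-Q_k)$, where $\|X\|\le1$ and $s\downarrow0$. The eigenvalue moves to $1+s\,v_k^*(X-Q_k)y_k+O(s^2)$. Hence $\operatorname{Re}v_k^*Xy_k\le v_k^*Q_ky_k=\sigma_k$ for every contraction $X$. This forces equality in the Cauchy–Schwarz inequality, which gives

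$$v_k=\sigma_kb_k/|y_k|,\qquad w_k=\sigma_ka_k/|y_k|.\tag{7}$$

We next show that $(F(\zeta),y)$ has the same $\tau$ and the same weights as $(Q,y)$. The two matrices can differ only in full blocks. If $y_k\ne0$, then by (7), replacing $Q_k$ by another unitary matrix mapping $a_k$ to $b_k$ changes neither $w$ nor $Qy$. The full blocks with $y_k=0$ may range over their closed unit balls without affecting the relation $G(\zeta)Qy=y$. By regularity, $\tau$ and the weights are continuous on the product of these balls and analytic in its interior. They are real, and hence constant.

We may therefore take $Q=F(\zeta)$. Then

$$\theta'_\ell=\zeta\,w^*(GF)'(\zeta)\,y=\tau+\sum_k\zeta\,v_k^*F_k'(\zeta)y_k.$$

For a full block, the $k$th term is $-\sigma_kd_k$, by (7) if $y_k\neq0$ and trivially otherwise. For a repeated block, the same follows from $v_k^*y_k=\bar q_k\sigma_k$. ∎

### 5.3 Proof of Proposition 4

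Take a realization (1) with $\operatorname{spr}(A_f)<1$. The equation $f(\zeta_i)a^i=b^i$ holds if and only if

$$O_f\begin{bmatrix}x_i\\a^i\end{bmatrix}=\begin{bmatrix}\zeta_ix_i\\b^i\end{bmatrix}\tag{8}$$

for some $x_i$, namely $x_i=(\zeta_iI-A_f)^{-1}B_fa^i$. Applying $O_f^\top$ to (8) gives $(b^i)^*C_f=\bar\zeta_ix_i^*(\zeta_iI-A_f)$. The group delay is therefore

$$\zeta_i(b^i)^*C_f(\zeta_iI-A_f)^{-1}x_i=|x_i|^2.$$

If $f$ exists, taking inner products in (8) gives $x_i^*x_l=P_{il}$ for $i\ne l$. So $P$ is a Gram matrix plus a nonnegative diagonal matrix.

Conversely, let $P\succeq0$. Choose a unitary $n\times n$ matrix $V$ whose columns $i$ and $\bar\imath$ are conjugate for every $i$. Conjugating $P$ permutes its rows and columns by $i\mapsto\bar\imath$, so $VPV^*$ is real. The columns $x_i$ of $(VPV^*)^{1/2}V$ then have Gram matrix $P$ and satisfy $x_{\bar\imath}=\overline{x_i}$.

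The families $(x_i,a^i)$ and $(\zeta_ix_i,b^i)$ have equal Gram matrices. The isometry mapping the first to the second commutes with conjugation, so it extends to a real orthogonal matrix $O_f$ satisfying (8). Delete the modes on $\mathbb T$ as in Section 2. Then (8) still holds with each $x_i$ replaced by an orthogonal projection of it. The resulting $f$ interpolates the data with group delays at most $|x_i|^2=d^i$. ∎

## 6 Applications

### 6.1 An oscillator with several uncertain feedback channels

Suppose $m$ independent scalar perturbations feed one summing junction. Then $G=g\mathbf 1^\top$, where $g=(g_1,\dots,g_m)^\top$ and $\mathbf 1$ is a vector of ones. We have $\det(I-G\Delta)=1-\sum_kg_k\delta_k$ and $\mu_G(\omega)=\sum_k|g_k(e^{j\omega})|$.

Assume that $n=2$ and that $\mu_G$ has a unique peak frequency $\omega_p\in(0,\pi)$, at which no $g_k$ vanishes. The peak is regular because $G$ has rank one. The only critical matrix is $Q=\operatorname{diag}(e^{-j\theta_{g_k}(\omega_p)})$, with $\sigma_k=|g_k(e^{j\omega_p})|/\mu_*$ and $\tau=\sum_k\sigma_k\theta'_{g_k}(\omega_p)$. By Theorem 3, the RIR is exact if and only if

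$$\sum_{k=1}^m|g_k(e^{j\omega_p})|\left(\theta'_{g_k}(\omega_p)-\frac{|\sin\theta_{g_k}(\omega_p)|}{\sin\omega_p}\right)\ge0.\tag{9}$$

The scalar inequality of [1] thus needs to hold only on a gain-weighted average over the channels.

For instance, let $g_1=1/(z^2+\alpha)$ and $g_2=\beta z^{-1}g_1$, with $\alpha>1$ and $\beta>0$. Then $\omega_p=\pi/2$, and at this frequency the two brackets in (9) equal $2/(\alpha-1)$ and $2/(\alpha-1)-2$. Hence

$$\rho_*(G)=\gamma:=\frac{\alpha-1}{1+\beta}\quad\Longleftrightarrow\quad\alpha\le2+\frac1\beta.$$

As a check, $\Delta=\gamma\operatorname{diag}(1,-1/z)$ gives the characteristic polynomial $(z^2+1)(z^2+\beta\gamma)$, and $\beta\gamma\le1$ is the same inequality. At equality, the poles at $\pm j$ are double.

### 6.2 A network for which scaled small-gain bounds are not exact

Let $S$ be the $4\times3$ matrix with rows $(1,\pm1,\pm1)$. We borrow it, up to row signs, from Gisin's "elegant" Bell inequality [16]. Consider seven independent scalar perturbations acting on the two-layer network

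$$G=\begin{bmatrix}0&S\\g\,\mathbf 1_3\mathbf 1_4^\top&0\end{bmatrix},\qquad g=\frac1{z^2+2}.$$

Here $n=2$. For diagonal $Q=\operatorname{diag}(Q',Q'')$, the only possible nonzero eigenvalues of $GQ$ are the two square roots of $g\,\mathbf 1^\top Q'SQ''\mathbf 1$, and they are simple. Thus

$$\mu_G(\omega)^2=s\,|g(e^{j\omega})|,\qquad s:=\max_{|q_1|=|q_2|=|q_3|=1}\ \sum_{\pm,\pm}|q_1\pm q_2\pm q_3|.$$

The unique peak frequency is $\pi/2$, and the peak is regular. Every critical pair has $\tau=\theta'_g(\pi/2)/2=1$, while the right side of (6) is at most $1$. Theorem 3 gives $\rho_*(G)=s^{-1/2}$.

The squares of the four moduli in the definition of $s$ sum to $12$, so $s\le4\sqrt3$. Equality would make the moduli equal. This would require $q_1,q_2,q_3$ to be pairwise orthogonal in the plane, so $s<4\sqrt3$.

On the other hand, let $D=\operatorname{diag}(D_1,D_2)$ be any positive diagonal scaling. Then

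$$12=\operatorname{tr}\big[(D_1^{-1}S)^\top(D_1SD_2^{-1})D_2\big]\le\sqrt3\,|D_1^{-1}\mathbf 1|\,\|D_1SD_2^{-1}\|\,|D_2\mathbf 1|\le\sqrt3\,\|DG(j)D^{-1}\|^2.$$

The last step holds because $g(j)=1$, so the two nonzero blocks of $DG(j)D^{-1}$ have norms $\|D_1SD_2^{-1}\|$ and $|D_2\mathbf 1|\,|D_1^{-1}\mathbf 1|$. Every diagonally scaled small-gain bound, even with frequency-dependent scalings, is therefore at most $(4\sqrt3)^{-1/2}<\rho_*(G)$.

## 7 Conclusions

Under (A1) and (A2), the structured RIR equals $1/\mu_*$ exactly when an all-pass perturbation of that gain and of block order at most $n-1$ is weakly stabilizing. For regular quadratic peaks, this is equivalent to Pick matrix inequalities coupled through phase change rates. The tests presuppose $\mu_*$ and its maximizers, which can be hard to compute for large structures. The results do not give the value of the RIR when it exceeds $1/\mu_*$, and they do not cover real parametric blocks.

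## Appendix A: Proof of Proposition 2

### A.1 Structures without repeated blocks

We adjust one entry at a time, in the spirit of sequential loop closing in decentralized control [14].

**A scalar step.** Let $u,v\in\mathcal A$ have no common zero in $\overline{\mathbb E}$, and let $u$ have no zero in $\mathbb E$. We claim that $u+vx$ is zero-free on $\overline{\mathbb E}$ for some arbitrarily small $x\in\mathcal A$. Hermite interpolation of $1/v$ at the finitely many zeros of $u$ gives $\alpha,\beta\in\mathcal A$ with $u\alpha+v\beta=1$. For $r<1$ close to $1$, put $\eta(z):=u(z/r)-u(z)$ and $x:=\eta\beta/(1+\eta\alpha)$. Then $x\to0$ as $r\uparrow1$, and

$$u+vx=\frac{u(z/r)}{1+\eta\alpha}$$

has no zero in $\overline{\mathbb E}$.

**Induction on the entries.** Let $h(z,x_1,\dots,x_N)$ be affine in each $x_i$, with coefficients in $\mathcal A$. Suppose that

1. $h(\cdot,0)$ has no zero in $\mathbb E$;
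2. $h(\zeta,\cdot)$ is not the zero polynomial for any $\zeta\in\mathbb T$.

We claim that $h(z,x_1(z),\dots,x_N(z))$ is zero-free on $\overline{\mathbb E}$ for some arbitrarily small $x_i\in\mathcal A$. This is clear for $N=0$.

For $N\ge1$, write $h(z,x_1,0,\dots,0)=c\,(u+vx_1)$. Here $c$ is a real polynomial in $1/z$ that collects the common zeros in $\overline{\mathbb E}$ of the two coefficients. These zeros lie on $\mathbb T$ by condition 1. Choose a small $x_1$ by the scalar step.

At each zero $\zeta$ of $c$, condition 2 shows that at most one value of $x_1(\zeta)$ makes $h(\zeta,x_1(\zeta),\cdot)$ vanish identically. Adding a small real constant to $x_1$ avoids these values and keeps $u+vx_1$ zero-free. Then $h(z,x_1(z),\cdot)$ satisfies conditions 1 and 2 in $N-1$ variables, which proves the claim.

Apply the claim to $h=\chi(z,\Delta(z)+X)$, where the $x_i$ are the free entries of $X\in\mathbf\Delta$. Each entry enters $M$ through a term of rank at most one, so $h$ is affine in it. Condition 1 is weak stabilization. Condition 2 holds because $X=-\Delta(\zeta)$ gives $h=\det(I-A/\zeta)\ne0$.

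### A.2 Structures whose real peak points are regular

Here we multiply $\Delta$ by $e^x$ for small scalar functions $x\in\mathcal A$.

Near a zero $\zeta\in\mathbb T$ of $\chi_\Delta$, write $z=\zeta e^{jt}$, so that $\mathbb D$ corresponds to $\operatorname{Im}t>0$. List, with multiplicity, the eigenvalues of $G\Delta$ that tend to $1$ as $t\to0$, and write them as $e^{\phi_i(t)}$ with $\phi_i(0)=0$. The $\phi_i$ are convergent Puiseux series [17], and none vanishes identically. Near $\zeta$, and for small $x$, the function $\chi_{e^x\Delta}$ is a zero-free multiple of the analytic function

$$\Phi:=\prod_i(x+\phi_i).$$

Let $c_it^{k_i}$ be the leading term of $\phi_i$. The multiplicity of $\zeta$ as a zero of $\chi_\Delta$ is $\sum_ik_i$.

Call a weakly stabilizing perturbation *admissible* if

- at every nonreal zero on $\mathbb T$, all $k_i$ are integers and $\operatorname{Re}c_i\le0$;
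- at every real zero on $\mathbb T$, there is only one $\phi_i$.

The given $\Delta$ is admissible. The second condition holds by regularity. For the first, $\|\Delta\|_\infty\le1$ gives $\operatorname{Re}\phi_i(t)\le0$ for real $t$ on every branch. Hence $\operatorname{Re}(c_ie^{j\pi k_il})\le0$ for all integers $l$. If $k_i$ were not an integer, $e^{j\pi k_i}$ would be a root of unity of order at least three, and this would be impossible. This type of observation is familiar from the local theory of stable polynomials [15].

By induction, it suffices to show that an admissible perturbation with zeros on $\mathbb T$ is a limit of admissible perturbations with fewer such zeros, counted with multiplicity.

Fix one zero $\zeta$, and let $K$ exceed the total number of zeros on $\mathbb T$. Every $x$ below is a real polynomial in $1/z$, obtained by Hermite interpolation, that vanishes to order $K$ at the zeros on $\mathbb T$ other than $\zeta$ and $\bar\zeta$. Those zeros keep their multiplicities and leading terms. By Rouché's theorem and conjugate symmetry, we need only follow the zeros near $\zeta$ when $x$ is small.

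**Real $\zeta$.** The single function $\phi_1$ is analytic and real in $z$, with a zero of some order $k$ at $\zeta$. Choose $x$ of fixed degree so that $x+\phi_1$ vanishes to order $k$ at $(1-\varepsilon)\zeta$. The interpolation data, and hence $x$, tend to zero as $\varepsilon\downarrow0$. All $k$ zeros have moved into $\mathbb D$.

**Nonreal $\zeta$.** Let $k:=\max_ik_i$ and $J:=\{i:k_i=k\}$. First take $x=\varepsilon\psi$, with $\psi=-t^k+O(t^K)$ fixed and $\varepsilon>0$ small. This preserves every $k_i$, so the zero at $\zeta$ does not split. It replaces $c_i$ by $c_i-\varepsilon$ for $i\in J$. We may thus assume that $\operatorname{Re}c_i<0$ for $i\in J$.

Next take $x=\varepsilon\psi$, with $\psi=jt^{k-1}+O(t^K)$ fixed and a new small $\varepsilon>0$. The leading term of $x+\phi_i$ is $j\varepsilon t^{k-1}$ for $i\in J$, is $(c_i+j\varepsilon)t^{k-1}$ if $k_i=k-1$, and is unchanged otherwise. So the multiplicity of $\zeta$ drops by $|J|$, and the condition on the leading terms persists if $\zeta$ is still a zero.

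To locate the released zeros, put $t=\varepsilon\xi$. As $\varepsilon\downarrow0$,

$$\varepsilon^{-\sum_ik_i}\,\Phi\ \longrightarrow\ \prod_{i\notin J}c_i\xi^{k_i}\prod_{i\in J}\xi^{k-1}(c_i\xi+j)$$

locally uniformly in $\xi$. By Hurwitz's theorem, the released zeros are $t=\varepsilon(-j/c_i+o(1))$ for $i\in J$. Since $\operatorname{Im}(-j/c_i)=-\operatorname{Re}(1/c_i)>0$, they correspond to points of $\mathbb D$. The new perturbation is admissible and has fewer zeros on $\mathbb T$. ∎
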